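# The trade-off between size and strength of linear formulations for the Steiner tree problem with hop constraints

Claude

*Autonomous unpublished manuscript*

Arc-based hop-indexed models for the Steiner tree problem with hop limit $H$ are about $H$ times larger than the graph. We ask how much of their strength a smaller model can keep, whatever its variables are.

We consider large complete graphs with $n$ nodes besides the root, at least $H$ of them terminals, and $4\le H\le n^{1/20}$. We prove that every cost-independent linear formulation with at most $sn^2$ inequalities, $s\ge1$, has an integrality gap of at least $n^{-4}\exp(\Omega(H/(s\log^6 n)))$. Conversely, for $1\le s\le H$ we give a model with $O(sn^2)$ inequalities and gap $n^{O(H/s)}$, in which the arcs are indexed by their position modulo $s$. For $\log^8 n\le H\le n^{1/20}$, the logarithm of the best possible gap is therefore $H/s$, and a polynomial gap requires $Hn^2$ inequalities, both up to polylogarithmic factors.

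**KEYWORDS**

Steiner tree, hop constraint, hop-indexed model, extended formulation, integrality gap, nonnegative rank

---

Let $G=(N_0,A)$ be a directed graph on $N_0=\{0,1,\dots,n\}$ in which no arc enters the root $0$. We are given arc costs $c\ge0$, a set of terminals $R\ni0$ and a hop limit $H$. The hop-constrained Steiner tree problem (HSTP) asks for a cheapest arborescence rooted at $0$ that reaches every terminal in at most $H$ arcs [18]. We write $OPT(c)$ for its cost.

The strong models for this problem use a copy of each arc for each position it may occupy. Examples are the model $AH$ of Gouveia [8] and the layered graph model of Gouveia, Simonetti and Uchoa [9]. Their size has prompted a search for lighter alternatives, from Miller–Tucker–Zemlin models [7, 18] to the node-based models of Sinnl and Ljubić [16] and Jabrayilov [11]. Fortz, Gouveia and Moura [6] proved that $AH$ dominates the generalized node-based model of [16], and asked how very compact models, such as that of Miller, Tucker and Zemlin, fit into the picture. Comparisons of given models leave the underlying question open: could some other choice of variables give a small model with a good bound?

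In this paper we compare all linear models at once. For given $G$, $R$ and $H$, a *formulation* is a polyhedron $Q$, in arc variables $x_{ij}$ and any further variables, such that the incidence vector of each feasible arborescence extends to a point of $Q$. It does not depend on the costs. Its *size* is its number of inequalities, bounds on variables included; equations are not counted. We denote by $LP_Q(c)$ the infimum of $c\cdot x$ over $Q$. The *gap* of $Q$ is the least $\alpha$ with $OPT(c)\le\alpha\,LP_Q(c)$ for all $c\ge0$.

Our main result, Theorem 6, concerns large complete graphs. With at least $H$ terminals besides the root and $4\le H\le n^{1/20}$, it shows that size $sn^2$ forces a gap of at least
$$n^{-4}\exp\big(\Omega(H/(s\ln^6n))\big).$$
For instance, if $H=\lfloor n^{1/20}\rfloor$, then every formulation of size $H^{0.99}n^2$ has gap $\exp(n^{\Omega(1)})$, while size $O(Hn^2)$ allows a polynomial gap. On the same instances $AH$ has a bound of at least $n^{-3}$, so the smaller formulation is also exponentially weaker than $AH$. Proposition 1 shows that the exponent $H/s$ is correct up to polylogarithmic factors. The lower bound is asymptotic, uses costs in $\{0,1\}$, and counts inequalities rather than variables.

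The closest lower bounds that we know are the following. Kociumaka and Polak [12] showed, under complexity hypotheses, that the factor $H$ is needed in the running time of exact algorithms for hop-bounded paths. Pelleriti and Pokutta [14] proved a near-cubic bound on the size of exact formulations of the spanning tree polytope. For group and directed Steiner trees, [20] excludes gaps $n^{o(1)}$ at polynomial size. We know of no earlier result that forces a superpolynomial gap on all small formulations of the HSTP.

Our proof starts from the factorization method of Yannakakis [19], in its approximate form [2], and tests a factorization with a signed measure, as in [3]. Choosing one random tree after the factorization, and controlling the factors by hypercontractivity, are also features of [14]; see the account in [15, Section 1.5]. The additional difficulty here is that the margin to be detected is exponentially smaller than the costs, so inverse polynomial errors cannot be tolerated. Such small margins are studied in general in [4, 10]. We deal with them by a cancellation result (Proposition 5) and a greedy choice of weights (Section 4.2).

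As in [6], we put $N_1:=N_0\setminus\{0\}$, $R_1:=R\setminus\{0\}$ and $H_1:=\{1,\dots,H\}$. We assume $R_1\ne\emptyset$ and write $[q]:=\{1,\dots,q\}$.

## 1 | CYCLIC HOP-INDEXED MODEL

In this section $G$ is arbitrary. Fix an integer $1\le s\le H$ and let $b:=2|R_1|$. The model sends one unit of flow towards each terminal. It records positions only modulo $s$, and divides the flow by $b$ whenever the position passes a multiple of $s$.

The variable $f_{ij}^r$, $r\in\{0,\dots,s-1\}$, is the flow on $(i,j)$ when the depth of $i$ is congruent to $r$. Superscripts $r$ are read modulo $s$. The variable $v_j^h$ indicates that terminal $j$ has depth $h$, and is zero for $j\notin R_1$. Let $\kappa_0:=1/b$ and $\kappa_r:=1$ for $r\neq0$. The model $CH_s$ is

$$\sum_{h\in H_1}v_j^h=1\qquad j\in R_1,\tag{1}$$

$$\sum_{(0,j)\in A}f_{0j}^0=|R_1|,\qquad f_{0j}^r=0\qquad (0,j)\in A,\ r\ne0,\tag{2}$$

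$$\kappa_r\sum_{(i,j)\in A}f_{ij}^{r-1}=\sum_{(j,l)\in A}f_{jl}^r+\sum_{h\in H_1,\ h\equiv r}b^{-\lfloor h/s\rfloor}v_j^h\qquad j\in N_1,\ 0\le r<s,\tag{3}$$

$$\sum_rf_{ij}^r\le|R_1|\,x_{ij}\qquad(i,j)\in A,\tag{4}$$

together with $f\ge0$ and $v\ge0$.

**Proposition 1** *$CH_s$ is a formulation of size at most $(s+1)|A|+H|R_1|$ and gap at most $|A|\,(2|R_1|)^{\lceil H/s\rceil}$.*

**Proof** Take a feasible arborescence. On each of its arcs $(i,j)$, with $i$ at depth $h$, let $f_{ij}^{h\bmod s}$ be $b^{-\lfloor h/s\rfloor}$ times the number of terminals in the subtree of $j$. With the other flows equal to zero and $v$ given by the depths, (1)–(4) hold. The bound on the size is immediate.

Now take any point of $CH_s$. Call an arc *large* if $x_{ij}\ge\varepsilon:=|A|^{-1}b^{-\lceil H/s\rceil}$. Let $d_j$ be the minimum of $H+1$ and the hop distance from $0$ to $j$ along large arcs. Multiplying (3) by $b^{\lceil(d_j-r)/s\rceil}$, summing, and using (2), we obtain
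$$\sum_{j,h}b^{\lceil(d_j-h)/s\rceil}v_j^h=|R_1|+\sum_{(i,j),r}f_{ij}^r\Big(b^{\lceil(d_j-1-r)/s\rceil}-b^{\lceil(d_i-r)/s\rceil}\Big).$$
A large arc has $d_j\le d_i+1$ and contributes at most zero to the last sum. By (4), any other arc contributes less than $|R_1|\varepsilon b^{\lceil H/s\rceil}=|R_1|/|A|$. So the right-hand side is less than $b$.

If a terminal had $d_j=H+1$, then (1) would make the left-hand side at least $b$. Hence a breadth-first arborescence of the large arcs is feasible. Its cost is at most $c\cdot x/\varepsilon$. $\square$

## 2 | A FAMILY OF HARD INSTANCES

From now on $G$ is complete, so $|A|=n^2$. We take $n$ sufficiently large and $4\le H\le n/4$, and we put
$$q:=\min\{H-3,\ |R_1|,\ \lfloor n^{1/20}\rfloor\},\qquad o:=H-3-q,\qquad\nu:=\lfloor n/3\rfloor.$$
Choose the following disjoint parts of $N_1$:

- nodes $u_1,\dots,u_{H-1}$, which form with $u_0:=0$ a path called the *spine*;
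- for each $t\in[q]$, a path with $q-t+1$ nodes that ends in a terminal $r_t$, called *tail $t$*;
- two sets $I$ and $J$ of $\nu$ nodes each.

A *pair* is an element $e=(i,j)$ of $I\times J$, also viewed as a set of two nodes. For $\sigma\in\{0,1\}^{I\cup J}$, the *pattern* of $e$ is $\sigma_e:=\sigma_i\sigma_j\in\{00,01,10,11\}$. We call $00$, $10$ and $11$ *allowed*. Let $a_e(\sigma)$ be $1$ if $\sigma_e$ is allowed and $0$ otherwise.

For each *stage* $h\in[q]$ and each $\sigma$ we define a cost vector $c^{h,\sigma}$. The following arcs cost $0$, and all others cost $1$:

- the arcs of the spine and of the tails, and the arcs from $u_{H-1}$ to the nodes outside the spine and the tails;
- the arcs $(u_{o+t},i)$ with $t\in[q]$ and $i\in I$, unless $t\le h$ and $\sigma_i=1$;
- the arcs $(i,j)\in I\times J$ whose pattern is allowed;
- the arcs from $j\in J$ to the first node of tail $t$, unless $t=h$ and $\sigma_j=0$.

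**Proposition 2** *Each $c=c^{h,\sigma}$ satisfies $OPT(c)\ge1$ and $LP_{AH}(c)\ge n^{-3}$.*

**Proof** Consider a path of cost zero from $0$ to $r_h$. If it visits $u_{H-1}$, it has more than $H$ arcs. Otherwise it enters tail $h$ from some $j$ with $\sigma_j=1$. It enters $j$ from some $i$ with $\sigma_i=1$, and it enters $i$ from some $u_{o+t}$ with $t>h$. It then has $H+t-h>H$ arcs. Thus $OPT(c)\ge1$.

The model $AH$ [6, 8] has variables $z_{ij}^\ell\ge0$ for arc $(i,j)$ in position $\ell\in H_1$. Put $v_j^\ell:=\sum_iz_{ij}^\ell$, $v_0^0:=1$, and $v_j^0:=0$ for $j\ne0$. Its constraints give $\sum_\ell z_{ij}^\ell=x_{ij}$, $z_{ij}^\ell\le v_i^{\ell-1}$ and $\sum_\ell v_{r_h}^\ell=1$. Therefore
$$v_j^\ell\le\sum_{i:\,c_{ij}=0}v_i^{\ell-1}+\sum_{i:\,c_{ij}=1}z_{ij}^\ell .$$
Substitute this inequality repeatedly into $1=\sum_\ell v_{r_h}^\ell$. By the first paragraph, $v_0^0$ never appears. The coefficient of a variable $z_{ij}^\ell$ with $c_{ij}=1$ is at most the number of zero-cost paths from $j$ to $r_h$. This number is at most $(q+1)\nu^2+\nu\le n^3$, so $1\le n^3\,c\cdot x$. $\square$

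We shall use the following feasible solutions. Given disjoint pairs $e_t=(i_t,j_t)$, $t\in[q]$, take the spine and the tails. Join $u_{o+t}$ to tail $t$ through $i_t$ and $j_t$, and attach all remaining nodes to $u_{H-1}$. In the resulting arborescence $T=T(e_1,\dots,e_q)$ every node has depth at most $H$, and
$$c^{h,\sigma}(T)=\sum_{t\le h}\sigma_{i_t}+\sum_{t\in[q]}\big(1-a_{e_t}(\sigma)\big)+(1-\sigma_{j_h})\le2q+1.\tag{5}$$

## 3 | FUNCTIONS OF THE LABELS

This section collects the analytic tools. Expectations and $L^p$ norms refer to a uniformly random $\sigma$. We write $\chi_l:=(-1)^{\sigma_l}$, $\chi_S:=\prod_{l\in S}\chi_l$ and $\hat f(S):=\mathbb E[f\chi_S]$. We also put $a_\emptyset:=1$ and, for $e$ a pair or $\emptyset$,
$$m_e(f):=\mathbb E[a_ef].$$
Finally, we fix
$$\eta:=4^{-n},\qquad\theta:=\frac1{10\ln n},\qquad\mathcal N(f):=\Big(\sum_S\theta^{|S|}\hat f(S)^2\Big)^{1/2}.$$

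### 3.1 | Flat functions

The hypercontractive inequality [13, Chapters 9 and 10] states that every real function $f$ satisfies
$$\mathcal N(f)\le\|f\|_{1+\theta}.\tag{6}$$
Since $\mathbb E f^{1+\theta}\le(\max f)^\theta\,\mathbb Ef$ for $f\ge0$, we also have
$$f\ge0,\quad\mathbb Ef\le m,\quad\max f\le n^{10}m\quad\Longrightarrow\quad\|f\|_{1+\theta}\le3m.\tag{7}$$
A nonzero function $f\ge0$ is *flat* if $\max f\le n^{10}\,\mathbb Ef$. Sums of flat functions are flat, and a flat function has $\mathcal N(f)\le3\,\mathbb Ef$.

Put $P:=\lceil\log_2n\rceil$, $M:=2qP$, $\gamma:=1/(20M)$ and $\Gamma:=9/(\theta\gamma^2)$. A nonempty set $S$ is *heavy* for $f$ if $|\hat f(S)|>\gamma^{|S|}\,\mathbb Ef$.

**Proposition 3** *A flat function $f$ has at most $\Gamma^d$ heavy sets of size $d$. Moreover, if $|Z|\le M$ and $Z'\subseteq Z$ contains every heavy set that lies in $Z$, then, pointwise,*
$$\big|\mathbb E[f\mid\sigma_Z]-\mathbb E[f\mid\sigma_{Z'}]\big|\le\mathbb Ef/10 .$$

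**Proof** A heavy set of size $d$ contributes more than $(\theta\gamma^2)^d(\mathbb Ef)^2$ to $\mathcal N(f)^2\le9(\mathbb Ef)^2$. This gives the first claim. The difference in the second claim is the sum of $\hat f(S)\chi_S$ over $S\subseteq Z$ with $S\not\subseteq Z'$. Its absolute value is at most $((1+\gamma)^M-1)\,\mathbb Ef$. $\square$

### 3.2 | Cancellation

We need a matrix version of Chang's level-one inequality; a related inequality appears in [1]. We use the following consequence of Lieb's theorem [17, Corollary 3.3]. For a fixed symmetric matrix $Y$ and a random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}\exp(Y+X)\le\operatorname{tr}\exp(Y+\log\mathbb E\exp X).\tag{8}$$

**Proposition 4** *Let $\psi(\sigma)\in\mathbb R^d$ satisfy $\mathbb E\,\psi\psi^\top\preceq\mathrm{Id}$ and $|\psi|^2\le n^{15}$. Put $Y_l:=\mathbb E[\chi_l\,\psi\psi^\top]$ and $L:=1+15\ln n$. Then $\sum_l\|Y_l\|_F^2\le2dL$.*

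**Proof** Let $Z:=\sum_l\chi_lY_l-\frac12\sum_lY_l^2$, and let $\zeta$ be its largest eigenvalue. We have $\log\cosh Y_l\preceq Y_l^2/2$, and $\operatorname{tr}\exp$ is monotone. Applying (8) to one coordinate at a time therefore gives $\mathbb E\exp\zeta\le\mathbb E\operatorname{tr}\exp Z\le d$. On one hand,
$$\mathbb E[\psi^\top Z\psi]=\sum_l\|Y_l\|_F^2-\tfrac12\sum_l\operatorname{tr}\big(Y_l^2\,\mathbb E\psi\psi^\top\big)\ge\tfrac12\sum_l\|Y_l\|_F^2 .$$
On the other hand, $\zeta\le15\ln n+n^{-15}\exp\zeta$ and $\mathbb E|\psi|^2\le d$. Hence $\mathbb E[\psi^\top Z\psi]\le\mathbb E[|\psi|^2\zeta]\le15d\ln n+d$. $\square$

The next result imitates the pattern $01$ on a given list of functions by a signed measure on the allowed patterns. We write $\mathbb E[f\mid p]$ for $\mathbb E[f\mid\sigma_e=p]$.

**Proposition 5** *There is an absolute constant $B$ with the following property. Let $I'\subseteq I$, $J'\subseteq J$, $d\le n^2$ and $\varphi_1,\dots,\varphi_d:\{0,1\}^{I'\cup J'}\to[0,2n]$. Then there is a set $\Omega'$ of probability at least $1-n^{-11}$ such that all but at most $Bd\ln^4n$ pairs $e\in I'\times J'$ admit a real function $w$ satisfying:*

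*(a) $w$ vanishes whenever $\sigma_e=01$;*

*(b) $\big|\mathbb E[w\varphi_k]-\mathbb E[1_{\Omega'}\varphi_k\mid01]\big|\le\eta$ for every $k\in[d]$;*

*(c) if $f\ge0$, $m_e(f)\le m$ and $\max(a_ef)\le n^{10}m$, then*
$$\mathbb E[wf]\ge\mathbb E[f\mid00]+\mathbb E[f\mid11]-\mathbb E[f\mid10]-m/2 .$$

**Proof** *Step 1: removing outliers.* This step follows the idea of Dunagan and Vempala [5]. Let $\varphi:=(\varphi_1,\dots,\varphi_d)^\top$ and
$$\Lambda:=\eta^2\,\mathrm{Id}+\mathbb E[1_{\Omega'}\varphi\varphi^\top].$$
Start with $\Omega'$ equal to the whole cube. While some point of $\Omega'$ has $\varphi^\top\Lambda^{-1}\varphi>n^{15}$, delete it and update $\Lambda$.

Deleting a point of probability $p$ multiplies $\det\Lambda$ by $1-p\,\varphi^\top\Lambda^{-1}\varphi\le\exp(-pn^{15})$. The eigenvalues of $\Lambda$ stay in $[\eta^2,5n^4]$. The total probability deleted is thus at most $n^{-15}d\ln(5n^4/\eta^2)\le n^{-11}$.

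At the end, $\psi:=1_{\Omega'}\Lambda^{-1/2}\varphi$ satisfies the hypotheses of Proposition 4. For $v\in\mathbb R^d$ put
$$F_v:=1_{\Omega'}\,v\cdot\varphi,\qquad|v|_\Lambda^2:=v^\top\Lambda v=\|F_v\|_2^2+\eta^2|v|^2 .$$

*Step 2: for most pairs, no $F_v$ is concentrated on the pattern $01$.* Let $V_i$ be the span of the eigenvectors of $Y_i$ with eigenvalue at least $1/2$. Proposition 4 gives $\sum_i\dim V_i\le8dL$.

Suppose that $e=(i,j)$ and a unit vector $y$ satisfy $\mathbb E[(1-a_e)(y\cdot\psi)^2]>399/400$. Since $\mathbb E(y\cdot\psi)^2\le1$, we get $y^\top Y_iy\ge199/200$ and $y^\top Y_jy\le-199/200$. Write $y=y'+y''$ with $y'\in V_i$ and $y''\perp V_i$. All eigenvalues of $Y_i$ and $Y_j$ lie in $[-1,1]$. So $199/200\le1-|y''|^2/2$, which gives $|y''|\le1/10$, and
$$y'^\top Y_jy'\le y^\top Y_jy+2|y''|\le-1/2 .$$
The compression of $Y_j$ to $V_i$ therefore has Frobenius norm at least $1/2$. By Proposition 4, applied to the projection of $\psi$ on $V_i$, this happens for at most $8L\dim V_i$ nodes $j$.

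We discard these pairs, of which there are at most $64dL^2$. For any other pair, taking $y$ proportional to $\Lambda^{1/2}v$ shows that $\|(1-a_e)F_v\|_2^2\le\frac{399}{400}|v|_\Lambda^2$. Consequently
$$|v|_\Lambda\le20\big(\|a_eF_v\|_2+\eta|v|\big)\qquad v\in\mathbb R^d.\tag{9}$$

*Step 3: for most pairs, the mixed difference of $F_v$ is small.* Put $\beta:=n^{-11}$, and define a Euclidean norm on $\mathbb R^d$ by $|v|_*^2:=\mathcal N(F_v)^2+\beta^2|v|_\Lambda^2$. Let $\partial_eF:=\sum_{S\supseteq e}\hat F(S)\chi_{S\setminus e}$.

For $|S|>k_0:=22\log_2n$ we have $|S|^2\theta^{|S|}\le2^{-|S|}\le\beta^2$. Hence
$$\sum_e\mathcal N(\partial_eF_v)^2\le\theta^{-2}\sum_S|S|^2\theta^{|S|}\hat F_v(S)^2\le\theta^{-2}k_0^2\,|v|_*^2 .$$
Summing over an orthonormal basis for $|\cdot|_*$ shows that the traces of the quadratic forms $v\mapsto\mathcal N(\partial_eF_v)^2$ add up to at most $d\,k_0^2/\theta^2$. After discarding a further $O(d\ln^4n)$ pairs, we therefore have
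$$\mathcal N(\partial_eF_v)\le|v|_*/1000\qquad v\in\mathbb R^d.\tag{10}$$

*Step 4: duality.* Fix a pair $e=(i,j)$ that was not discarded. Let $F=F_v$, and let $F^p$ be its restriction to the pattern $p$. Expanding $F$ in $\chi_i$ and $\chi_j$ gives
$$\mathcal N(F)^2\le\tfrac14\sum_p\mathcal N(F^p)^2,\qquad F^{01}=F^{00}+F^{11}-F^{10}-4\,\partial_eF .$$
By (6), each allowed pattern has $\mathcal N(F^p)\le4\|a_eF\|_{1+\theta}$. It follows that $\mathcal N(F)\le12\|a_eF\|_{1+\theta}+4\,\mathcal N(\partial_eF)$. Combining this with (9), (10) and $|v|_*\le\mathcal N(F)+\beta|v|_\Lambda$ yields
$$|v|_*\le24\|a_eF\|_{1+\theta}+40\beta\big(\|a_eF\|_\infty+\eta|v|\big).$$
Since $|\hat F(e)|\le\mathcal N(\partial_eF)$, a second use of (10) gives
$$4|\hat F_v(e)|\le\tfrac1{10}\|a_eF_v\|_{1+\theta}+\beta\|a_eF_v\|_\infty+\eta|v| .$$

By the Hahn–Banach theorem, the functional $(F_v,v)\mapsto4\hat F_v(e)$ extends to all couples $(f,v)$ under the same bound. Thus there are a function $u$ and a vector $\xi$ with $|\xi|\le\eta$ such that, for all $v$ and $f$,
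$$4\hat F_v(e)=\mathbb E[uF_v]+\xi\cdot v,\qquad|\mathbb E[uf]|\le\tfrac1{10}\|a_ef\|_{1+\theta}+\beta\|a_ef\|_\infty.\tag{11}$$
The inequality in (11) forces $u$ to vanish on the pattern $01$.

Let $w_0:=4\chi_i\chi_j+4(1-a_e)$. It takes the values $4,4,-4,0$ on the patterns $00,11,10,01$. Define $w:=1_{\Omega'}(w_0-u)$. Then (a) holds. The equation in (11) gives $\mathbb E[w\varphi_k]=\mathbb E[1_{\Omega'}\varphi_k\mid01]+\xi_k$, which proves (b). For $f$ as in (c), we obtain from (7) and (11)
$$\mathbb E[wf]\ge\mathbb E[w_0f]-4m/n-3m/10-m/n\ge\mathbb E[w_0f]-m/2,$$
which proves (c). $\square$

## 4 | RELATION BETWEEN SIZE AND STRENGTH

We can now state the main result.

**Theorem 6** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds. Let $G$ be complete, $n\ge n_0$, $4\le H\le n/4$ and $q=\min\{H-3,|R_1|,\lfloor n^{1/20}\rfloor\}$. For every integer $s\ge1$ and every formulation $Q$ of size at most $sn^2$, there is a cost vector $c\in\{0,1\}^A$ with*
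$$OPT(c)\ge1,\qquad LP_{AH}(c)\ge n^{-3},\qquad LP_Q(c)\le n^4\exp\Big(-\frac{c_0\,q}{s\ln^6n}\Big).$$

The proof occupies Sections 4.1–4.4, and its idea is as follows. Give the patterns $00$, $11$ and $10$ of the pair $e_h$ the weights $1$, $1$ and $-1$. The total weight is one. Yet each of the three costly events in (5), namely $\sigma_{i_h}=1$, $\sigma_{j_h}=0$ and $\sigma_{e_h}=01$, has weight zero.

A formulation with a positive bound must therefore have inequalities whose dual multipliers receive negative weight. At each stage we neutralize up to $n^2/\operatorname{polylog}n$ multipliers by Proposition 5. We pay for the others with positive weight collected at earlier stages. When there are few inequalities, the weights of the stages can then grow exponentially, and this makes the bound exponentially small.

### 4.1 | Factorization

We take $c_0\le1$. By (5) the theorem is trivial for $s>q$, so let $s\le q$. Define $1/\alpha$ as the minimum of $1$ and all the values $LP_Q(c^{h,\sigma})$. By Proposition 2 it suffices to bound this minimum from above, and we may assume that $1\le\alpha\le2^n$.

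For each arborescence $T$ of Section 2, fix a point of $Q$ that extends it. By Farkas' lemma, $c^{h,\sigma}\cdot x-1/\alpha$ is, on $Q$, a nonnegative combination of the slacks of the inequalities and the constant $1$. Adding zero terms if necessary, we obtain, with $K:=sn^2+1$,
$$c^{h,\sigma}(T)-\frac1\alpha=\sum_{k=1}^K g_k(T)\,\lambda_{kh}(\sigma),\qquad g_k\ge0,\ \lambda_{kh}\ge0.$$
We scale so that $\max_Tg_k(T)=1$, and set $\lambda_{kh}=0$ if $g_k$ is identically zero. Then $\lambda_{kh}\le2q+1\le n$.

We next make the multipliers flat. Fix $h$ and consider the at most $n^5$ functions $a_e\lambda_{kh}$, where $k\in[K]$ and $e$ is a pair or $\emptyset$. Start with $\Omega_h$ equal to the whole cube. Suppose one of these functions has maximum $\mu>\eta$ on $\Omega_h$, and the part of $\Omega_h$ where it exceeds $\mu/2$ has probability less than $n^{-8}$. Delete that part, and repeat as long as possible.

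Each deletion at least halves the maximum concerned, so each function causes at most $3n$ deletions. Hence $\Pr(\Omega_h)\ge1-3n^{-2}$ at the end. Put $f_{kh}:=\eta+1_{\Omega_h}\lambda_{kh}$, so that $0<f_{kh}\le2n$. We claim that
$$\max(a_ef_{kh})\le n^9\,m_e(f_{kh})\qquad\text{for all }k,\ h\text{ and }e\text{ (a pair or }\emptyset).\tag{12}$$
Indeed, let $\mu$ be the final maximum of $a_e\lambda_{kh}$ on $\Omega_h$. If $\mu\le\eta$, then $\max(a_ef_{kh})\le2\eta$ and $m_e(f_{kh})\ge3\eta/4$. Otherwise $\max(a_ef_{kh})\le2\mu$ and $m_e(f_{kh})\ge\mu n^{-8}/2$.

The factorization now reads
$$\sum_kg_k(T)f_{kh}=1_{\Omega_h}\Big(c^{h,\sigma}(T)-\frac1\alpha\Big)+\eta\sum_kg_k(T).\tag{13}$$

### 4.2 | Weights of the stages

Let $D:=\lfloor c_1n^2/\ln^4n\rfloor$, where the constant $c_1>0$ is so small that $3BD\ln^4n\le\nu^2/4$. We define weights $\omega_1,\dots,\omega_q>0$ in this order. Given the earlier ones, put
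$$F_{kh}:=1+\sum_{t<h}\omega_tf_{kt},\qquad y_{kh}:=\min_e\frac{m_e(F_{kh})}{15\,m_e(f_{kh})},$$
where $e$ ranges over the pairs and $\emptyset$. Let $\omega_h$ be the $(D+1)$-th smallest of the $K$ numbers $y_{kh}$, and let $C_h:=\{k:y_{kh}<\omega_h\}$. Then $|C_h|\le D$ and
$$\omega_h\,m_e(f_{kh})\le m_e(F_{kh})/15\qquad k\notin C_h,\ \text{all }e.\tag{14}$$

We claim that the total weight $W:=\sum_h\omega_h$ satisfies
$$\ln(2+4nW)\ge\frac{c_0\,q}{s\ln^6n}\tag{15}$$
for a suitable constant $c_0$.

Every $F=F_{kh}$ is flat. If a pair $e$ has $m_e(F)<\mathbb EF/4$, then $|\hat F(e)|>\mathbb EF/2$. As $\mathcal N(F)\le3\,\mathbb EF$, there are fewer than $\rho:=\lfloor36/\theta^2\rfloor+1$ such pairs. Consider the potential
$$\Psi(F):=\ln\mathbb EF+\min_{\mathcal E}\sum_{e\in\mathcal E}\ln m_e(F),$$
where $\mathcal E$ ranges over the sets of $\rho$ pairs. Both of its terms are nondecreasing in $F$.

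Suppose that $y_{kh}\le\omega_h$. When $F=F_{kh}$ is replaced by $F_{k,h+1}$, some $m_e(F)$ grows by a factor of at least $16/15$. There are two cases.

- If $m_e(F)\ge\mathbb EF/8$, then $\mathbb EF$ grows by a factor of at least $121/120$.
- Otherwise $e$ is a pair, and the minimum in $\Psi$ grows by at least $\ln(16/15)$. Indeed, the sum for any set $\mathcal E$ containing $e$ grows by that much. Any other set contains a pair $e'$ with $m_{e'}(F)\ge\mathbb EF/4>2m_e(F)$. Exchanging $e'$ for $e$ shows that its sum already exceeded the old minimum by $\ln2$.

So at each stage more than $D$ of the $K$ potentials grow by at least $\ln(121/120)$. Each potential starts at $\rho\ln(3/4)$ and ends at no more than $(\rho+1)\ln(1+2nW)$. Therefore
$$qD\ln(121/120)\le K(\rho+1)\ln(2+4nW).$$
Since $K\le2sn^2$ and $\rho=O(\ln^2n)$, this proves (15).

### 4.3 | Choice of the arborescence

For each stage $h$, draw a *pool* of $P$ uniformly random pairs, all draws being independent. Let $X_h$ be the set of nodes of pool $h$. Put $X:=\bigcup_hX_h$ and $X_{-h}:=\bigcup_{t\ne h}X_t$. A given set $S$ lies in $X$ with probability at most $p^{|S|}$, where $p:=M/\nu$.

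Let $U_k$ be the union of all heavy sets of size at most two of $f_{k1},\dots,f_{kq}$. From $s\le q\le n^{1/20}$ and Proposition 3 we have
$$K\le2n^{2.05},\qquad p\le n^{-0.95+o(1)},\qquad\Gamma\le n^{0.1+o(1)},\qquad|U_k|\le U:=3q\Gamma^2\le n^{0.25+o(1)}.$$
Each of the following properties holds with probability $1-o(1)$. We give a bound on the probability of failure in each case. It comes from a union bound and Proposition 3, or from Markov's inequality for (P4).

- **(P1)** The $M$ nodes drawn are distinct. The bound is $M^2/\nu$.
- **(P2)** $X$ contains no heavy set of any $1_{\Omega_h}$, and no heavy set of size three or more of any $f_{kh}$. The bound is $O(q\Gamma p+Kq(\Gamma p)^3)\le n^{-0.45+o(1)}$.
- **(P3)** $|X\cap U_k|\le2$ for every $k$. The bound is $K(Up)^3\le n^{-0.05+o(1)}$.
- **(P4)** At most $D$ indices $k$ have $X\cap U_k\ne\emptyset$. The bound is $KUp/D\le n^{-0.65+o(1)}$.
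- **(P5)** If a pair $e$ lies in $X\cap U_k$, then $X\setminus e$ contains no heavy set of any of the functions $a_ef_{kh}$, $h\in[q]$. The bound is $O(K(Up)^2q\Gamma p)\le n^{-0.15+o(1)}$.

For a function $f$, define a function $f^{[h]}$ of the coordinates outside $X_{-h}$ as follows. Give every pair in the pools $t<h$ the pattern $00$. Then average over independent, uniformly chosen allowed patterns for the pairs in the pools $t>h$. Put
$$C_h^*:=C_h\cup\{k:U_k\cap X_{-h}\ne\emptyset\},\qquad\Theta_h:=(1_{\Omega_h})^{[h]}.$$

Condition on all pools other than pool $h$. Suppose that their nodes are distinct and that $|C_h^*|\le2D$, as is the case under (P1) and (P4). Apply Proposition 5, with $I'=I\setminus X_{-h}$ and $J'=J\setminus X_{-h}$, to the following list of at most $3D$ functions:
$$f_{kh}^{[h]}\ \ (k\in C_h^*),\qquad1,\qquad\Theta_h,\qquad\Theta_h\sigma_i\ \ (i\in I'),\qquad\Theta_h(1-\sigma_j)\ \ (j\in J').$$
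This list does not depend on pool $h$. At most $\nu^2/4+M\nu\le\nu^2/2$ pairs are exceptional in Proposition 5 or meet $X_{-h}$. Pool $h$ therefore contains some other pair, except with probability $2^{-P}\le1/n$.

Since $q/n=o(1)$, we can fix pools that satisfy (P1)–(P5) and contain such a pair $e_h=(i_h,j_h)$ for every $h$. Let $w_h$ be the function that Proposition 5 gives for $e_h$, and let $T:=T(e_1,\dots,e_q)$.

### 4.4 | Evaluation of the factorization

Define the linear functionals
$$\mu_h(f):=\mathbb E[w_hf^{[h]}],\qquad\tau_h(f):=\mathbb E[f^{[h]}\mid\sigma_{e_h}=01].$$
If $f^{[h]}$ belongs to the list of stage $h$, then Proposition 5(b) and the bound on the probability of $\Omega'$ give
$$\mu_h(f)\ge\max\big\{0,\ \tau_h(f)-4n^{-11}\max f^{[h]}\big\}-\eta.\tag{16}$$

**The right-hand side of (13).** The averaging in $f^{[h]}$ and Proposition 5(a) remove all terms of (5) except $\sigma_{i_h}$ and $1-\sigma_{j_h}$. Both vanish on the pattern $01$. Proposition 5(b) therefore gives $\mu_h(1_{\Omega_h}c^{h,\sigma}(T))\le2\eta$, and also $\mu_h(1)\le2$. By (P2), Proposition 3 and (16), we have $\mu_h(1_{\Omega_h})\ge3/4$. Applying $\mu_h$ to (13) now yields
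$$\sum_kg_k(T)\,\mu_h(f_{kh})\le(2+2K)\eta-\frac3{4\alpha}\qquad h\in[q].\tag{17}$$

**The left-hand side of (13).** We claim that
$$\sum_h\omega_h\,\mu_h(f_{kh})\ge-1-\eta W\qquad k\in[K].\tag{18}$$

Fix $k$. If $k\in C_h^*$, then $\mu_h(f_{kh})\ge-\eta$ by (16).

Suppose next that $k\notin C_h^*$ and $U_k\cap e_h=\emptyset$. By (P2), the set $X_{-h}\cup e_h$ contains no heavy set of $f_{kh}$. Put $m:=\mathbb Ef_{kh}$. By Proposition 3, the mean of $f_{kh}^{[h]}$ on each of the four patterns of $e_h$ lies in $[0.9m,1.1m]$. In particular $m_{e_h}(f_{kh}^{[h]})\le m$. Then (12) and Proposition 5(c) give
$$\mu_h(f_{kh})\ge(0.9+0.9-1.1-0.5)\,m\ge0 .$$

This proves (18), unless some stage $h$ has $k\notin C_h^*$ and $U_k\cap e_h\ne\emptyset$. Assume that $h$ is such a stage. Then $k\in C_t^*$ for every $t\ne h$. The set $Z:=X\cap U_k$ lies in $X_h$, meets $e_h$, and has at most two nodes by (P3). Let $e:=e_h$ if $Z=e_h$, and $e:=\emptyset$ otherwise. With $m^t:=m_e(f_{kt})$, we show that
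$$\mu_h(f_{kh})\ge-5m^h,\qquad\mu_t(f_{kt})\ge m^t/3-\eta\qquad t<h.\tag{19}$$

For the first inequality, note that $X_{-h}$ contains no heavy set of $a_ef_{kh}$. This follows from (P5) if $e=e_h$. If $e=\emptyset$, it follows from (P2) and $k\notin C_h^*$. Since $a_{e_h}\le a_e$, Proposition 3 and (12) give
$$m_{e_h}(f_{kh}^{[h]})\le1.1\,m^h,\qquad\max(a_{e_h}f_{kh}^{[h]})\le n^9m^h .$$
By Proposition 5(c), $\mu_h(f_{kh})\ge-(4+\frac12)\cdot1.1\,m^h\ge-5m^h$.

For the second inequality, let $t<h$. In the average $\tau_t$, the pairs of pool $h$ take uniform allowed patterns, independently of each other and of all other coordinates.

- If $e=e_h$, then $\tau_t(f_{kt})$ is $4/3$ times an average of values of $\mathbb E[a_ef_{kt}\mid\sigma_{X\setminus e}]$. By (P5) and Proposition 3, it is at least $1.2\,m^t$.
- If $e=\emptyset$, the nodes of $Z$ belong to different pairs of pool $h$. Every assignment to $Z$ then has probability at least $3^{-|Z|}\ge\frac49\,2^{-|Z|}$. By (P2), all heavy sets of $f_{kt}$ inside $X$ lie in $Z$. Proposition 3 gives $\tau_t(f_{kt})\ge(\frac49-\frac1{10})\,m^t>0.34\,m^t$.

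In both cases $\max f_{kt}^{[t]}\le\max(a_ef_{kt})\le n^9m^t$. Hence (16) completes the proof of (19).

Since $k\notin C_h$, inequality (14) gives $5\omega_hm^h\le\frac13\big(1+\sum_{t<h}\omega_tm^t\big)$. Combining this with (19), and with $\mu_t(f_{kt})\ge-\eta$ for $t>h$, proves (18).

**Proof of Theorem 6** Multiply (17) by $\omega_h$ and sum over $h$. By (18) and $0\le g_k(T)\le1$,
$$-K(1+\eta W)\le W\Big((2+2K)\eta-\frac3{4\alpha}\Big).$$
As $\eta=4^{-n}$ and $\alpha\le2^n$, we have $(2+3K)\eta\le1/(4\alpha)$. It follows that $W\le2K\alpha$, and so $2+4nW\le n^4\alpha$. By (15),
$$\frac1\alpha\le n^4\exp\Big(-\frac{c_0\,q}{s\ln^6n}\Big).$$
If the right-hand side is less than $1$, then $1/\alpha$ is one of the values $LP_Q(c^{h,\sigma})$, and Proposition 2 supplies the other two assertions.

In the remaining case the right-hand side is at least $1$. Take $h=1$ and any $\sigma$ with $\sigma_i=0$ on $I$ and $\sigma_j=0$ on $J$. Then (5) gives $LP_Q(c^{1,\sigma})\le1$, and Proposition 2 applies again. $\square$

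### 4.5 | The trade-off

**Corollary 7** *Let $G$ be complete, $n\ge n_0$, $4\le H\le n^{1/20}$ and $|R_1|\ge H$. For an integer $3\le s\le H$, let $\alpha^*(s)$ be the infimum of the gaps of all formulations of size at most $sn^2$. Then*
$$\frac{c_0}{4\ln^6n}\cdot\frac Hs-4\ln n\ \le\ \ln\alpha^*(s)\ \le\ 7\ln n\cdot\frac Hs .$$

**Proof** The lower bound is Theorem 6 with $q=H-3\ge H/4$. For the upper bound, $CH_{s-2}$ has size at most $sn^2$ by Proposition 1, and $\lceil H/(s-2)\rceil\le4H/s$. $\square$

In particular, if also $H\ge\ln^8n$, a polynomial gap requires $\Omega(Hn^2/\ln^7n)$ inequalities. The model $CH_H$ achieves such a gap with $O(Hn^2)$ inequalities.

## 5 | CONCLUSIONS

On large complete graphs with at least $H$ terminals and $\ln^8n\le H\le n^{1/20}$, we have determined how the best possible gap depends on the size of a formulation, up to polylogarithmic factors in the exponent. Saving a factor $k$ on the size of an arc-based hop-indexed model costs a gap that is exponential in $k$, once $k$ exceeds a power of $\log n$. Indexing the arcs modulo $H/k$ is essentially the best way to make that saving.

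This also settles the position of the very compact models raised in [6], as far as worst-case bounds in this range are concerned. Every strengthening of the Miller–Tucker–Zemlin model that keeps $O(n^2)$ inequalities has a gap of $\exp(\Omega(H/\ln^6n))$. It is weaker than $AH$ by a factor of the same form.

Three questions remain. First, the node-based models of [6, 16] save variables but have at least of the order of $H|A|$ inequalities. Theorem 6 does not bound the number of variables of such models, and we do not know whether the same trade-off holds for variables when polynomially many inequalities are allowed. Second, the logarithmic factors make the theorem void for fixed $H$, and we have not optimized them or the exponent $1/20$. Third, our costs do not satisfy the triangle inequality, and the trade-off for metric costs may be quite different.
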